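# Fair Set Selection with Group-Level Noise Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing algorithms for fair subset selection under noisy protected attributes need the probability that each item belongs to each group *given its utility*. Surname tables and confusion matrices supply only group-level probabilities, which ignore the utility. Mehrotra and Celis argued that these are insufficient when $n$ items are chosen from $m\gg n$.

We determine when they are sufficient. We assume that the noisy label and the utility are independent within each true group, and assume nothing about the utility distributions. Our algorithm uses only group-level probabilities. With high probability, it loses no more utility than any fair algorithm that knows the distributions and never penalizes a higher utility. On every pool of items, its violation of the fairness constraints is, up to logarithmic factors, either $\sqrt n$ or the best possible. For two groups, any informative label gives violation $\widetilde O(\sqrt n)$. For a fixed confusion matrix, a rank condition decides whether the optimal violation is $O(\sqrt n)$, $\Theta(\min(n,\sqrt m))$ or $\Theta(n)$. We also find the exact worst-case utility lost by not knowing the true attributes.

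## 1 Introduction

Recruiting platforms, admissions offices and search engines choose $n$ items from a much larger pool of $m$, and are often asked to represent protected groups in given numbers. The groups are seldom observed. What is available is a noisy label, such as a surname, a classifier's output or a privatized self-report.

Mehrotra and Celis [1] showed how to meet such constraints, up to an error of order $\sqrt n$, by solving a "denoised" program. It needs the probability $q_{i\ell}$ that item $i$ is in group $\ell$ given its label *and its utility*. Census tables and error rates give only the probability $r_{i\ell}$ given the label. Section 2.4 of [1] argues that such *group-level* information is not enough.

The reason is as follows. Suppose group $A$ tends to have higher utilities than group $B$. When $m\gg n$, the best items labeled $B$ are mostly mislabeled members of $A$. A program that uses $r$ in place of $q$ is then badly unfair. However, another algorithm might detect this distortion from the pool itself, without seeing any true label. We therefore ask:

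> *When is group-level noise information enough for fair selection, and how small can the violation of the constraints be made?*

### 1.1 Our contributions

We compete with all *monotone* algorithms, meaning those that never penalize an item for having a higher utility. The competitors may know $q$.

We associate a number $\omega$, the *ambiguity*, with each pool. We give an algorithm that matches every fair competitor with violation $\widetilde O(\omega)$ (Theorem 3.1). Unless $\omega=O(\sqrt n)$, violation $\Omega(\omega)$ is necessary on that same pool (Theorem 3.2).

We then evaluate $\omega$. For two groups it depends on the quality of the labels and not on $m$ (Theorem 3.3). So the obstacle described above can be overcome. With three groups a large pool can be a real obstacle, even if the confusion matrix is arbitrarily close to the identity. We characterize the matrices for which this happens (Theorem 3.4).

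Finally, we show that the restriction to monotone competitors is necessary. We compute the exact fraction of the utility attainable with the true attributes that can be guaranteed (Theorem 3.7). This also corrects a claim in [1] (Remark 3.8).

### 1.2 Related work

**Selection and ranking with noise.** Both [1] and its extension to ranking [2] take the utilities as fixed and the membership probabilities as known, so both need $q$. Mehrotra and Vishnoi [2] show that a violation of order $\sqrt n$ is unavoidable in general even then.

**Classification and auditing with noise.** Known noise rates are used for fair classification in [3, 4, 5]. The closest work is that of Mozannar, Ohannessian and Srebro [5], who split the sample, invert the noise matrix, and let the final decision use the noisy label. Their additive error in the acceptance rates is of order $m^{-1/2}$. In a selection problem this amounts to $\sqrt m$ items, which is vacuous when $m\ge n^2$. Elzayn et al. [6] use a subsample with true labels.

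Chen et al. [7] quantify the bias caused by using $r$ in place of $q$. McCartan et al. [8] show that, under the independence assumption we use, disparities are identifiable when the matrix of probabilities has full rank. Theorem 3.4 shows that selection from a large pool needs a strictly stronger condition.

**Monotone rules.** For known distributions, Chan and Eyster [9] study monotone color-blind admission rules. Ray and Sethi [10] observe that unrestricted optimal rules are typically not monotone.

**Techniques.** The ambiguity is a modulus of continuity in the sense of Donoho and Liu [11]. Setting each half's cutoffs from the other half comes from random-sampling auctions [12]. Our estimator is a minimum-distance estimator in the style of Yatracos [13], analyzed through level sets of a likelihood ratio as in [14]. Lemma 4.1 uses offset symmetrization [15].

## 2 Model

The number of groups $p\ge2$ is fixed, and $m\ge 2n$. We write $\|\cdot\|$ for the $\ell_1$ norm, $x_+=\max(x,0)$, and $e_\ell$ for the standard basis vectors. Vector inequalities are coordinatewise and $0/0=0$. Ties in utility are broken by index.

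### 2.1 Selection problem and noise model

**Definition 2.1 (Group-level noise).** A *pool* is a known list $r_1,\dots,r_m$ of probability vectors on $[p]$. Independently for each item $i$, a group $z_i$ is drawn from $r_i$, and then a utility $w_i$ is drawn from $\mathcal D_{z_i}$. The distributions $\mathcal D_1,\dots,\mathcal D_p$ on $[0,\infty)$ are arbitrary and unknown.

This is the model of [1] conditioned on the labels, when label and utility are independent given the group. It covers randomly flipped attributes. It is also how the surname experiment of [1, Section 4.4] generates its data. The individual-level probabilities are $q_{i\ell}=\Pr[z_i=\ell\mid w_i]$, and they depend on $\mathcal D$.

An algorithm sees $r$ and $w$ and outputs a set $S$ of $n$ items. Let $G_\ell=\{i:z_i=\ell\}$, and let $S_0$ consist of the $n$ items of highest utility. Given real bounds $L_\ell\le U_\ell$, define
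$$\operatorname{viol}(S)=\max_\ell\operatorname{dist}\big(|S\cap G_\ell|,[L_\ell,U_\ell]\big),\qquad \operatorname{loss}(S)=w(S_0)-w(S).$$

### 2.2 Target problem

Program Target of [1] maximizes $w(S)$ subject to $\operatorname{viol}(S)=0$, using the true groups. Program Denoised replaces $|S\cap G_\ell|$ by $\sum_{i\in S}q_{i\ell}$ and adds slack. Neither optimum can be matched in our setting (Theorem 3.7), so we use the following benchmark.

**Definition 2.2 (Competitor).** An algorithm is *monotone* if raising $w_i$, with the other utilities fixed, never lowers $\Pr[i\in S]$. A *competitor* is a monotone algorithm, which may depend on $\mathcal D$, such that $L_\ell\le\mathbb E|S\cap G_\ell|\le U_\ell$ for all $\ell$. An instance is *feasible* if it has a competitor. We write $\operatorname{loss}^\star$ for the infimum of the expected losses of competitors.

Maximizing utility over any family of sets chosen without looking at the utilities is monotone. This includes fair selection on imputed labels, and Denoised run on $r$. An instance is feasible whenever some lottery that ignores the utilities is fair in expectation.

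### 2.3 Ambiguity of a pool

**Definition 2.3 (Ambiguity).** A vector $v\in\mathbb R^p$ is *hidden at* $F\in[0,1]^p$ if
$$|v_\ell|\le F_\ell\ \text{ for all }\ell,\qquad\text{and}\qquad\sum_{i=1}^m\frac{\langle r_i,v\rangle^2}{\langle r_i,F\rangle}\le1 .$$
The *ambiguity* $\omega$ is the supremum of $|v_\ell|\sum_iu_ir_{i\ell}$ over all $\ell$ and $F$, all $v$ hidden at $F$, and all $u\in[0,1]^m$ with $\sum_iu_i\langle r_i,F\rangle\le n$.

Think of $F_\ell$ as the chance that a member of group $\ell$ has high utility, and of $u_i$ as the chance that item $i$ is accepted when its utility is high. A hidden change in $F$ cannot be detected from the pool. The ambiguity is the largest effect that such a change can have on a group's count.

**Fact 2.4.** Let $v$ be hidden at $F$, and let $u\in[0,1]^m$.

1. The vector $v$ is hidden at every $F'\ge F$.
2. $\big|\sum_iu_i\langle r_i,v\rangle\big|^2\le\sum_iu_i\langle r_i,F\rangle$.
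3. $\sqrt n/p\le\omega\le n$.

*Proof.* The first claim is immediate and the second is Cauchy–Schwarz. The bound $\omega\le n$ follows from $|v_\ell|\le F_\ell$. For the lower bound, take $u=\mathbf 1$, $F=(n/m)\mathbf 1$ and $v=F/\sqrt n$. ∎

## 3 Theoretical results

Throughout, $\eta\in(0,1/2)$, $\Delta$ is an integer, and $C_p$ is a large constant depending only on $p$.

**Theorem 3.1 (An algorithm using group-level information).** Let $\Delta\ge C_p\,\omega\log^2(m/\eta)$. Algorithm 1 is monotone, runs in polynomial time, and outputs a set $S$ of exactly $n$ items. On every feasible instance, with probability at least $1-\eta$,

1. $\operatorname{loss}(S)\le\operatorname{loss}^\star$, and
2. $\operatorname{viol}(S)\le32\Delta$.

The utility guarantee has no error term, and the utilities need not be bounded. The violation is nearly optimal on each pool.

**Theorem 3.2 (A lower bound for every pool).** There are absolute constants $c,C>0$ such that the following holds for every pool with $\omega\ge C\sqrt n$. There are two feasible instances, with the same bounds $L,U$ and with utilities in $\{0,1\}$, such that no algorithm achieves
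$$\operatorname{viol}(S)\le c\,\omega\quad\text{and}\quad\operatorname{loss}(S)\le\operatorname{loss}^\star+c\,\omega$$
with probability at least $2/3$ on both. The algorithm need not be monotone or efficient.

For two groups the ambiguity has a closed form up to a constant factor, even if every item has a different label.

**Theorem 3.3 (Two groups).** Let $p=2$, $m_\ell=\sum_ir_{i\ell}>0$, $h_{i\ell}=r_{i\ell}/m_\ell$, and
$$\gamma^2=\frac12\sum_i\frac{(h_{i1}-h_{i2})^2}{h_{i1}+h_{i2}}\in[0,1].$$
Then $\omega\le2\sqrt n/\gamma$. If $m_1,m_2\ge n/2$, then also $\omega\ge\frac12\min(n,\sqrt n/\gamma)$.

For two equal groups whose labels are flipped with probability $\tau<1/2$, we have $\gamma=1-2\tau$.

Next, fix a finite set $R$ of probability vectors, one *row* per label, with every group in the support of some row. Fix $\beta>0$. An *$R$-pool* is a pool in which every $r_i$ lies in $R$ and each row occurs at least $\beta m$ times. Call $R$ *resolving* if, for every $a\in R$, the rows whose support lies in $\operatorname{supp}a$ span $\mathbb R^{\operatorname{supp}a}$.

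**Theorem 3.4 (A trichotomy).** There are $c,C>0$, depending only on $R$ and $\beta$, such that the following hold for all $R$-pools.

1. If $R$ is resolving, the guarantees of Theorem 3.1 can be achieved for every $\Delta\ge C\sqrt{n\log(1/\eta)}$, however large $m$ is.
2. If $R$ spans $\mathbb R^p$ but is not resolving, they can be achieved for every $\Delta\ge C\sqrt{m\log(1/\eta)}$, and $\omega\ge c\min(n,\sqrt m)$.
3. If $R$ does not span $\mathbb R^p$, then $\omega\ge cn$.

Case 1 gives the rate that [1] obtains using $q$. It includes every spanning $R$ with positive entries. In cases 2 and 3, Theorem 3.2 shows that the optimal violation at constant $\eta$ is $\Theta(\min(n,\sqrt m))$ and $\Theta(n)$ respectively, once $n$ and $m/n$ exceed a constant.

For an example of case 2, take three age brackets in which only adjacent brackets are confused:
$$R=\{(1-\tau,\tau,0),\ (\tau,1-2\tau,\tau),\ (0,\tau,1-\tau)\},\qquad0<\tau<1/3 .$$
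Suppose high utilities are common in group 3 and rare in the others. The high-utility items with the first label are then a mixture of groups 1 and 2. The mixing ratio can be learned only through the other labels, where group 3 causes fluctuations of order $\sqrt m$.

### 3.1 Algorithm and proof overview

We do not estimate $q$. Instead, we estimate the tails of the $\mathcal D_\ell$, which determine the performance of every monotone algorithm.

A *cutoff* is a subset of $[0,\infty)$ of the form $[x,\infty)$, $(x,\infty)$ or $\emptyset$. Cutoffs form a chain under inclusion. Put $F(H)=(\mathcal D_1(H),\dots,\mathcal D_p(H))$. Let $N_I(x)$ count the items of $I$ with utility at least $x$. We split the items at random into two halves, and treat each half $I$ using the other half $T$.

**Estimation.** A *test* is a pair $(A,\varepsilon)$ with $A\subseteq[m]$ and $0<\varepsilon\le1/2$. The default family $\mathcal T$ pairs every set $\{j:\langle r_j,a\rangle>0\}$, for $a\in\mathbb R^p$, with every $\varepsilon=2^{-k}/16$, for $1\le k\le\lceil\log_2m\rceil$. Let $\Lambda=\lceil2\log(16|\mathcal T|/\eta)\rceil$.

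An *estimate* is a nondecreasing map $\widehat F$ from cutoffs to $[0,1]^p$. It must depend on $H$ only through $\{j\in T:w_j\in H\}$, and vanish when this set is empty. For all tests and cutoffs, it must satisfy
$$|Y_A(H)-\widehat\mu_A(H)|\le\varepsilon\big(Y_A(H)+\widehat\mu_A(H)\big)+\Lambda/\varepsilon,\tag{1}$$
where $Y_A(H)=|\{j\in A\cap T:w_j\in H\}|$ and $\widehat\mu_A(H)=\frac12\sum_{j\in A}\langle r_j,\widehat F(H)\rangle$.

**Optimization.** A *rule* gives each $i\in I$ an independent random cutoff $H_i$. Item $i$ *passes* if $w_i\in H_i$, and *fails* otherwise. The expected number of passing items in group $\ell$ with utility at least $x$ is
$$M_\ell(x)=\sum_{i\in I}r_{i\ell}\,\mathbb E\,F_\ell\big(H_i\cap[x,\infty)\big).$$
Define $\widehat M$ in the same way from $\widehat F$, and put $\widehat B(x)=\min(n/2,N_T(x))$. We choose the rule by solving
$$\begin{aligned}\min\quad&\int_0^\infty\big(\widehat B(x)-\|\widehat M(x)\|-3\Delta\big)_+\,dx\\ \text{s.t.}\quad&L_\ell/2-2\Delta\le\widehat M_\ell(0)\le U_\ell/2+2\Delta\quad\text{for all }\ell,\\&n/2-2\Delta\le\|\widehat M(0)\|\le n/2+2\Delta .\end{aligned}\tag{Cutoff}$$

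> **Algorithm 1.** *Input:* $n,r,w,L,U,\Delta,\eta$.
>
> 1. If $\Delta>n/32$, **return** $S_0$. Otherwise split the items into two halves by fair coins.
> 2. For each half $I$, with $n_I=|S_0\cap I|$:
>    - **Solve.** Find an estimate from the other half, solve (Cutoff), and draw the cutoffs. If either problem is infeasible, use empty cutoffs.
>    - **Shortlist** the passing items and the best $k=\max(7\Delta,\ n_I-\#\text{passing})$ failing items, or all failing items if there are fewer.
>    - **Select** the best $n_I$ shortlisted items.
> 3. **Return** the union of the two selections.

The objective forgives a shortfall of $O(\Delta)$ items at every utility level. Adding the best failing items repairs this shortfall at all levels at once. This is why the scale of the utilities plays no role.

Let $\overline F=\max(F,\widehat F)$. Call an estimate *$\Delta$-accurate* if, for all cutoffs $H_1,\dots,H_m$,
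$$\sum_{i,\ell}r_{i\ell}\,|\widehat F_\ell(H_i)-F_\ell(H_i)|\le\frac{\Delta}{3n}\Big(n+\sum_i\langle r_i,\overline F(H_i)\rangle\Big).\tag{2}$$

**Lemma 3.5.** Let $\Delta\ge C_p\sqrt{n\log(1/\eta)}$. Suppose that, with probability at least $1-\eta/2$, both halves find $\Delta$-accurate estimates. Then, on every feasible instance, conclusions 1 and 2 of Theorem 3.1 hold with probability at least $1-\eta$.

**Lemma 3.6.** With the default tests and $\Delta\ge C_p\,\omega\log^2(m/\eta)$, both halves find $\Delta$-accurate estimates with probability at least $1-\eta/2$.

### 3.2 Limits of the benchmark

Let $R$ have positive entries, let $t\in\operatorname{conv}R$, and set $L=U=nt$. Define
$$\rho=\max\{\alpha\in[0,1]:\ t\in\alpha e_\ell+(1-\alpha)\operatorname{conv}R\ \text{ for all }\ell\}<1 .$$

**Theorem 3.7 (Comparison with Target and Denoised).** For every $\varepsilon>0$ there are $\delta,K>0$ such that the following hold for $R$-pools with $m\ge Kn$ and $nt$ integral.

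1. For all distributions, $\operatorname{loss}^\star\le(1-\rho)\,\mathbb E\,w(S_0)$.
2. There are distributions under which every algorithm, even one that knows $q$, satisfies the following with probability $1-o(1)$ as $n\to\infty$. Target has value at least $n$, but $w(S)\le(\rho+\varepsilon)n$ or $\operatorname{viol}(S)\ge\delta n$.
3. For every algorithm that is not given $\mathcal D$, there are distributions under which the conclusion of part 2 holds and $q$ reveals the true groups. Denoised is then at least as good as Target.

Thus $1-\rho$ is the exact worst-case fraction of utility lost to noise. When $R$ spans $\mathbb R^p$, Algorithm 1 attains it with violation $O(\sqrt n)$, and knowing $q$ does not improve it. For equal representation of two equal groups with flip rate $0<\tau<1/2$, we get $\rho=(1-2\tau)/(2-2\tau)$.

**Remark 3.8.** Theorem 3.1 of [1] states that its algorithm matches the value of Target with high probability. Part 2 shows that this cannot hold in general. The $p$ extra items allowed there change the counts and the utility by at most $p$. The proof in [1] applies a concentration bound for fixed selections to the optimum of Target, which depends on the true groups. The fairness guarantee of [1], for instances on which Denoised is feasible, is unaffected.

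## 4 Proofs

### 4.1 Proof of Theorem 3.1

#### 4.1.1 A concentration bound

**Lemma 4.1.** Let $f_1,\dots,f_m$ be independent random nondecreasing maps from cutoffs to $[0,1]$. Put $Y=\sum_if_i$ and $\mu=\mathbb EY$. For all $\varepsilon,\Lambda>0$, with probability at least $1-4e^{-\Lambda/2}$,
$$|Y(H)-\mu(H)|\le\varepsilon\big(Y(H)+\mu(H)\big)+\Lambda/\varepsilon\quad\text{for all }H.$$

*Proof.* Let $Z=\sup_H[Y-\mu-\varepsilon(Y+\mu)]$. Let the $f_i'$ be independent copies of the $f_i$, and let the $\sigma_i$ be independent uniform signs. Apply Jensen's inequality to replace $\mu$ by $\sum_if_i'$, and then swap $f_i$ with $f_i'$ whenever $\sigma_i=-1$. This gives
$$\mathbb Ee^{\varepsilon Z/2}\le\mathbb E\exp\Big(\frac\varepsilon2\sup_H\sum_i\big[(\sigma_i-\varepsilon)f_i+(-\sigma_i-\varepsilon)f_i'\big]\Big)\le\mathbb Ee^{\varepsilon W},$$
where $W=\sup_H\sum_i(\sigma_i-\varepsilon)f_i(H)$. The last step is Cauchy–Schwarz.

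Condition on the $f_i$. Each is the average of $\mathbb I[f_i>\theta_i]$ over a uniform $\theta_i\in[0,1]$. So, by Jensen's inequality, we may assume that the $f_i$ are $\{0,1\}$-valued. The sets $\{i:f_i(H)=1\}$ are then nested. Hence $W$ is at most the maximum of a random walk with steps $\sigma_i-\varepsilon$.

Since $\mathbb Ee^{2\varepsilon(\sigma_i-\varepsilon)}\le1$, the maximal inequality for nonnegative supermartingales gives $\Pr[W\ge x]\le e^{-2\varepsilon x}$. Thus $\mathbb Ee^{\varepsilon W}\le2$, and $\Pr[Z>\Lambda/\varepsilon]\le2e^{-\Lambda/2}$. The same argument bounds $\mu-Y$. ∎

If $\Lambda\le n/4$, taking $\varepsilon=\sqrt{\Lambda/n}$ and rearranging gives
$$|Y(H)-\mu(H)|\le6\sqrt{\Lambda n}\quad\text{whenever }\min(Y(H),\mu(H))\le n.\tag{3}$$

#### 4.1.2 Proof of Lemma 3.5

If $\Delta>n/32$, then $S_0$ has loss zero and violation at most $n$. So assume $\Delta\le n/32$.

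**The competitor as a rule.** Fix a competitor. Let $g_i(x)$ be the probability that it selects $i$ given $w_i=x$. This is nondecreasing in $x$, so $H_i^\circ=\{x:g_i(x)>\theta_i\}$ is a random cutoff when $\theta_i$ is uniform on $[0,1]$.

The competitor does not see $z_i$, and the items are independent. So the expected number of items that it selects from $G_\ell$ with utility at least $x$ is
$$M^\star_\ell(x)=\sum_{i=1}^mr_{i\ell}\,\mathbb E\,F_\ell\big(H^\circ_i\cap[x,\infty)\big).$$
Put $B(x)=\mathbb E\min(n,N_{[m]}(x))$. The competitor's expected loss is $\int_0^\infty(B(x)-\|M^\star(x)\|)\,dx$, and the integrand is nonnegative.

For a half $I$, let $M^\circ,\widehat M^\circ$ refer to the rule $(H^\circ_i)_{i\in I}$. Let $M,\widehat M$ refer to the algorithm's rule. Let $X_\ell(x)$ be the actual number of its passing items in $G_\ell$ with utility at least $x$.

**Sampling errors.** With probability at least $1-\eta/2$, the following hold for both halves and all $x$.

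- (A) $|n_I-n/2|\le\Delta$, and both $\widehat B(x)$ and $B_I(x):=\min(n_I,N_I(x))$ are within $\Delta$ of $B(x)/2$.
- (B) $\|M^\circ(x)-M^\star(x)/2\|\le\Delta$.
- (C) If $\|M(0)\|\le n$, then $\|X(x)-M(x)\|\le\Delta$.

To see this, we apply (3) a total of $O(p)$ times with $\Lambda=O(\log(p/\eta))$. Our bounds on $\Delta$ ensure that $\Lambda\le n/4$.

For (B), apply (3) to each coordinate, using the randomness of the coins. For (C), condition on the coins and on the utilities in $T$, and take $f_i(H)=\mathbb I[z_i=\ell,\ w_i\in H_i\cap H]$.

For (A), Hoeffding's inequality applies to $n_I\sim\operatorname{Bin}(n,1/2)$. Let $\nu=\mathbb EN_{[m]}(x)$. By (3), both $\widehat B(x)$ and $B_I(x)$ are within $O(\sqrt{\Lambda n})$ of $\min(n,\nu)/2$. It remains to note that
$$\min(n,\nu)-\sqrt n\le B(x)\le\min(n,\nu).$$
For $\nu\le n$, the lower bound holds because $N_{[m]}(x)$ has variance at most $\nu$. For $\nu>n$, first thin the count to have mean $n$.

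**Estimation errors.** Assume also that both estimates are $\Delta$-accurate. Consider any rule with $\min(\|M(0)\|,\|\widehat M(0)\|)\le n$. Apply (2) to the cutoffs $H_i\cap[x,\infty)$, with empty cutoffs outside $I$, and take expectations. Since $\overline F=\min(F,\widehat F)+|F-\widehat F|$, the expected left side $E$ satisfies $E\le\frac\Delta{3n}(2n+E)$. Thus $E\le\Delta$, and
$$\|M(x)-\widehat M(x)\|\le\Delta\quad\text{for all }x.\tag{4}$$

**The value of (Cutoff).** We have $\|M^\circ(0)\|\le n$. So (B) and (4) give $\|\widehat M^\circ(x)-M^\star(x)/2\|\le2\Delta$, and the competitor's rule is feasible for (Cutoff). By (A),
$$\widehat B(x)-\|\widehat M^\circ(x)\|-3\Delta\le\tfrac12\big(B(x)-\|M^\star(x)\|\big).$$
So the value of (Cutoff) is at most half of the competitor's expected loss.

**Fairness.** The algorithm's rule has $\|\widehat M(0)\|\le n/2+2\Delta$. So (4) applies and gives $\|M(0)\|\le n$. With (C), we get $\|X(x)-\widehat M(x)\|\le2\Delta$ for all $x$.

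In particular, the number of passing items is within $5\Delta$ of $n_I$, so $k=7\Delta$. The selection therefore adds at most $7\Delta$ items to the passing set and removes at most $12\Delta$. Its count in group $\ell$ lies in $[L_\ell/2-16\Delta,\ U_\ell/2+11\Delta]$. Adding the two halves gives $\operatorname{viol}(S)\le32\Delta$.

**Utility.** The set $S_0\cap I$ has $B_I(x)$ items of utility at least $x$. The set $S\cap I$ has $\min(B_I(x),\|X(x)\|+7\Delta)$ such items. Hence
$$w(S_0\cap I)-w(S\cap I)=\int_0^\infty\big(B_I-\|X\|-7\Delta\big)_+dx\le\int_0^\infty\big(\widehat B-\|\widehat M\|-3\Delta\big)_+dx .$$
The right side is the value of (Cutoff). Adding the halves, $\operatorname{loss}(S)$ is at most the competitor's expected loss.

Finally, take competitors whose expected losses decrease to $\operatorname{loss}^\star$. The resulting guarantees form a decreasing sequence of events, each of probability at least $1-\eta$. Their intersection has the same lower bound. ∎

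#### 4.1.3 Proof of Lemma 3.6

For each test and each half, apply Lemma 4.1 to $f_j(H)=\mathbb I[j\in A\cap T,\ w_j\in H]$. With probability at least $1-\eta/2$, the true $F$ satisfies all the inequalities (1). An estimate then exists: set $\widehat F(H)=F(H')$, where $H'$ is the smallest cutoff containing the same utilities of $T$ as $H$.

Now let $\widehat F$ be any estimate. Fix $H$, omit it from the notation, and put $v=\widehat F-F$. Since $\varepsilon\le1/2$, inequality (1) implies $|Y_A-\widehat\mu_A|\le4\varepsilon\widehat\mu_A+2\Lambda/\varepsilon$. The same holds for $F$. So, for every test,
$$\Big|\sum_{j\in A}\langle r_j,v\rangle\Big|\le8\varepsilon\sum_{j\in A}\langle r_j,\overline F\rangle+\frac{8\Lambda}\varepsilon.\tag{5}$$
Up to this point, the argument works for any family of tests.

**The error is nearly hidden.** Let $\xi_j=\langle r_j,v\rangle/\langle r_j,\overline F\rangle\in[-1,1]$. For $\lambda=2^{-k}$ with $1\le k\le\lceil\log_2m\rceil$, the set
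$$A=\{j:\xi_j>\lambda\}=\{j:\langle r_j,v-\lambda\overline F\rangle>0\}$$
forms a default test with $\varepsilon=\lambda/16$. Write $g=\sum_{j\in A}\langle r_j,\overline F\rangle$. Then (5) gives $\lambda g\le\lambda g/2+128\Lambda/\lambda$, so $\lambda^2g\le256\Lambda$.

Thus the items with $\xi_j\in(\lambda,2\lambda]$ contribute at most $1024\Lambda$ to $\sum_j\xi_j^2\langle r_j,\overline F\rangle$. Negative values are handled in the same way. The items with $|\xi_j|\le1/m$ contribute at most $1$. Hence there is $D=O(\sqrt{\Lambda\log m})$, with $D\ge1$, such that $v(H)/D$ is hidden at $\overline F(H)$ for every $H$.

**Summing over cutoffs.** Round each coordinate of $\overline F(H)$ up to the set $\{2^{-k}:0\le k\le\lceil\log_2m\rceil\}$. The result satisfies $\widetilde F(H)\le2\overline F(H)+\mathbf 1/m$. Since $\overline F$ is nondecreasing along a chain, $\widetilde F$ takes only $O(p\log m)$ values.

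Given $H_1,\dots,H_m$, fix one such value $\Phi$. Let $J=\{i:\widetilde F(H_i)=\Phi\}$ and $s=\sum_{i\in J}\langle r_i,\Phi\rangle$. By Fact 2.4, $v(H_i)/D$ is hidden at $\Phi$ for each $i\in J$. Taking $u=\mathbf 1_J/(1+s/n)$ in Definition 2.3 gives
$$\max_{i\in J}|v_\ell(H_i)|\cdot\sum_{i\in J}r_{i\ell}\le D\omega\,(1+s/n).$$
Summing over $\ell$ and $\Phi$, the left side of (2) is at most
$$pD\omega\Big(O(p\log m)+\frac{1+2\sum_i\langle r_i,\overline F(H_i)\rangle}n\Big).$$
There are $O_p(m^p\log m)$ default tests, so $D\log m=O_p(\log^2(m/\eta))$. This proves (2). ∎

#### 4.1.4 Completing the proof

**Correctness.** Since $\omega\ge\sqrt n/p$, Lemmas 3.5 and 3.6 give conclusions 1 and 2. Each shortlist always has at least $n_I$ items, so $|S|=n$.

**Monotonicity.** Fix the coins, and let $i\in I$. The cutoffs of $I$ do not depend on $w_i$, so fix them too. Suppose that $i$ is selected, and raise $w_i$. Then $n_I$ does not decrease, and $i$ remains shortlisted.

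If $n_I$ increases, then $i$ has entered $S_0$. It is then among the best $n_I$ items of $I$ and is selected. If $n_I$ is unchanged, the shortlist can gain an item only when $i$ changes from failing to passing. The new item is the next failing item, which ranks below $i$. So $i$ is again selected.

**Run time.** The default tests correspond to the faces of an arrangement of $m$ hyperplanes in $\mathbb R^p$, and can be listed in time $m^{O(p)}$. Finding an estimate is a linear program with $O(mp)$ variables.

Replacing each cutoff $H$ by the cutoff $H'$ of Section 4.1.3 leaves $\widehat M$ unchanged. So each item needs at most $m+1$ possible cutoffs. The integrand of (Cutoff) is constant between consecutive utilities in $T$ and zero beyond the largest. Hence (Cutoff) is also a linear program of polynomial size. ∎

**Remark 4.2.** To choose $\Delta$, one can approximate $\omega$ within a constant factor in polynomial time. Restricting $F$ in Definition 2.3 to the grid of Section 4.1.3 loses a factor of at most $3$. For each grid point and each $\ell$, the best $v$ solves a convex program and the best $u$ solves a fractional knapsack.

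### 4.2 Proof of Theorem 3.2

**The instances.** Take $(\ell,F,v,u)$ from Definition 2.3 with value at least $2\omega/3$ and $v_\ell>0$. Halve $F$ and $v$. Then continuously raise first $u$ toward $\mathbf 1$ and then $F$ toward $\frac12\mathbf 1$, stopping when $\sum_iu_i\langle r_i,F\rangle=n$. This point is reached because $m\ge2n$. Now $F\le\frac12\mathbf 1$, the vector $v$ is hidden at $F$, and $y=\sum_iu_ir_{i\ell}$ satisfies $yv_\ell\ge\omega/3$.

Let *world $F$* be the one with $\mathcal D_k=\operatorname{Bernoulli}(F_k)$ for all $k$. Define the worlds $F^\pm=F\pm v/10$ in the same way.

Consider the following monotone algorithm $\mathcal A_0$. It marks each item $i$ independently with probability $u_i$, and calls $i$ *eligible* if it is marked and $w_i\ge1$. It then selects $n$ items, preferring eligible ones and otherwise going by index.

In all three worlds, the number $Z$ of eligible items has mean within $\sqrt n/10$ of $n$, by Fact 2.4. Its variance is at most its mean, so $\mathbb E|Z-n|\le2\sqrt n$. Therefore $\mathcal A_0$ has expected loss at most $2\sqrt n$. Its expected counts $t,t^\pm$ in group $\ell$ are within $2\sqrt n$ of $yF_\ell$ and $yF_\ell\pm yv_\ell/10$ respectively. For large $C$, this gives $t^-<t<t^+$.

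Set $L_\ell=U_\ell=t$, and leave the other groups unconstrained. World $F$ is feasible, with $\operatorname{loss}^\star\le2\sqrt n$. A uniformly random selection has the same expected count $t_0$ in every world. Mixing it with $\mathcal A_0$ gives a competitor in world $F^+$ if $t_0\le t$, and in world $F^-$ otherwise. Call that world $F'$.

The Kullback–Leibler divergence between the laws of $w$ in worlds $F'$ and $F$ is at most
$$\sum_i\frac{\langle r_i,v/10\rangle^2}{\langle r_i,F\rangle(1-\langle r_i,F\rangle)}\le\frac2{100}.$$
By Pinsker's inequality, their total variation distance is at most $0.1$.

**No algorithm succeeds in both.** Let $q_i$ and $q_i'$ denote $\Pr[z_i=\ell\mid w_i]$ in worlds $F$ and $F'$. Put $Q=\sum_{i\in S}q_i$ and $Q'=\sum_{i\in S}q'_i$. Given $w$ and the algorithm's coins, the $z_i$ are independent. By Chebyshev's inequality, with probability at least $0.99$, the count $|S\cap G_\ell|$ is within $5\sqrt n$ of $Q$ in world $F$. The same holds for $Q'$ in world $F'$.

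Suppose the algorithm succeeds with probability at least $2/3$ in world $F$. Let $\xi_i=\langle r_i,v\rangle/\langle r_i,F\rangle$, and let $\mathcal E$ be the event that

- $|Q-t|\le c\omega+5\sqrt n$,
- $S$ has at most $c\omega+12\sqrt n$ items of utility zero, and
- $\sum_{i:w_i=1}\xi_i^2\le100$.

In world $F$, Chebyshev's inequality gives $w(S_0)\ge\min(n,Z)\ge n-10\sqrt n$ with probability at least $0.99$. The sum in the third condition has mean at most $1$. So $\Pr[\mathcal E]\ge2/3-0.03$. Since $\mathcal E$ depends only on $w$ and the algorithm's coins, it has probability at least $0.53$ in world $F'$.

For an item with $w_i=1$, Bayes' rule gives $q_i'(1\pm\xi_i/10)=q_i(1\pm v_\ell/(10F_\ell))$. Equivalently,
$$q_i'-q_i=\pm\tfrac1{10}\big(q_iv_\ell/F_\ell-q'_i\xi_i\big).$$
On $\mathcal E$, sum this over the selected items of utility one. For these items, $\sum|\xi_i|\le10\sqrt n$ by Cauchy–Schwarz, and $\sum q_i=yF_\ell+O(c\omega+\sqrt n)$. Each other selected item changes $Q'-Q$ by at most one. Since $v_\ell\le F_\ell$,
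$$|Q'-t|\ge yv_\ell/10-O(c\omega+\sqrt n)>c\omega+5\sqrt n$$
for small $c$ and large $C$. So in world $F'$ the violation exceeds $c\omega$ with probability at least $0.52$. ∎

### 4.3 Proof of Theorem 3.3

Let $(F,v,u)$ be as in Definition 2.3. Put $a_\ell=m_\ell v_\ell$ and $\nu=m_1F_1+m_2F_2$. Since $\langle r_i,F\rangle\le\nu(h_{i1}+h_{i2})$ and $v$ is hidden,
$$\nu\ge\sum_i\frac{(a_1h_{i1}+a_2h_{i2})^2}{h_{i1}+h_{i2}}=\frac{(a_1+a_2)^2+\gamma^2(a_1-a_2)^2}2\ge\gamma^2(a_1^2+a_2^2).$$
Let $y_\ell=\sum_iu_ir_{i\ell}$, and assume by symmetry that $\alpha:=y_1/m_1\le y_2/m_2$. Then $\alpha\le1$ and $\alpha\nu\le y_1F_1+y_2F_2\le n$. Hence
$$y_1|v_1|=\alpha|a_1|\le\alpha\sqrt\nu/\gamma\le\sqrt n/\gamma .$$
Fact 2.4 gives $|y_1v_1+y_2v_2|\le\sqrt n$, so $y_2|v_2|\le2\sqrt n/\gamma$.

For the lower bound, take $u=\mathbf 1$, $F_\ell=n/(2m_\ell)$, and $a_1=-a_2=\frac12\min(n,\sqrt n/\gamma)$. Then $|v_\ell|\le F_\ell$, and the sum in Definition 2.3 equals $4a_1^2\gamma^2/n\le1$. So $\omega\ge a_1$. ∎

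### 4.4 Proof of Theorem 3.4

Constants here depend on $R$ and $\beta$. Let $A_b=\{i:r_i=b\}$.

**Upper bounds.** We may assume $\Delta\le n/32$, which makes the values of $\varepsilon$ below at most $1/2$. Run Algorithm 1 with the tests $(A_b,\varepsilon)$ for $b\in R$, so that $\Lambda=O(\log(1/\eta))$. Dividing (5) by $|A_b|\ge\beta m$ gives
$$|\langle b,v\rangle|=O\big(\varepsilon\langle b,\overline F\rangle+\Lambda/(\varepsilon m)\big).\tag{6}$$

In case 1, take $\varepsilon=\sqrt{\Lambda/n}$. If $a\in R$ and $a_\ell>0$, then $e_\ell$ is a linear combination of rows $b$ supported in $\operatorname{supp}a$. Each such row satisfies $b\le O(1)\,a$. So (6) gives
$$|v_\ell|=O\big(\varepsilon\langle a,\overline F\rangle+\Lambda/(\varepsilon m)\big).$$
Apply this with $a=r_i$ at the cutoff $H_i$, and sum over the items. The left side of (2) is at most $O(\sqrt{\Lambda/n})\,\big(n+\sum_i\langle r_i,\overline F(H_i)\rangle\big)$.

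In case 2, take $\varepsilon=\sqrt{\Lambda/m}$. Since the rows span $\mathbb R^p$, (6) gives $|v_\ell|=O(\sqrt{\Lambda/m})$. So the left side of (2) is $O(\sqrt{\Lambda m})$.

In both cases the estimate is $\Delta$-accurate, and Lemma 3.5 applies.

**Lower bounds.** In case 2, let $a$ be a row for which the resolving condition fails, and let $J=\operatorname{supp}a$. Some $v^0$ supported in $J$, with $\|v^0\|_\infty=1$, is orthogonal to every row supported in $J$. Set $F_\ell=n/m$ for $\ell\in J$, and $F_\ell=1$ otherwise. Take
$$u=\mathbf 1_{A_a},\qquad v=c'\,\frac{\min(n,\sqrt m)}m\,v^0 .$$
Rows supported in $J$ contribute nothing to the sum in Definition 2.3. Every other row has $\langle b,F\rangle=\Omega(1)$. So $v$ is hidden at $F$ for a small constant $c'$. Also $\sum_iu_i\langle r_i,F\rangle\le n$. A coordinate with $|v^0_\ell|=1$ gives $\omega\ge c'\beta a_\ell\min(n,\sqrt m)$.

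In case 3, take $v^0$ orthogonal to all rows, with $\|v^0\|_\infty=1$. Then $u=\mathbf 1$, $F=(n/m)\mathbf 1$ and $v=(n/m)v^0$ give $\omega=\Omega(n)$. ∎

### 4.5 Proof of Theorem 3.7

**Part 1.** Let $n\pi$ be the vector of expected group counts of $S_0$. Averaging the conditions that define $\rho$ with weights $\pi_\ell$ gives $t=\rho\pi+(1-\rho)\sum_a\lambda_aa$, for some distribution $\lambda$ on $R$.

With probability $\rho$, output $S_0$. Otherwise draw $a\sim\lambda$ and output the first $n$ items of $A_a$, which exist when $K\ge1/\beta$. This is a competitor with expected loss at most $(1-\rho)\mathbb Ew(S_0)$.

**Part 2.** We may assume $\rho+\varepsilon\le1$. For each $\ell$, the values $\alpha\in[0,1]$ for which $t$ lies in $P_{\ell,\alpha}:=\alpha e_\ell+(1-\alpha)\operatorname{conv}R$ form a closed interval containing $0$. Choose $\ell$ for which this interval is $[0,\rho]$. By compactness, there is $\delta>0$ such that $t$ has $\ell_\infty$ distance at least $3\delta$ from $P_{\ell,\alpha}$ for all $\alpha\in[\rho+\varepsilon/2,1]$.

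Let $\mathcal D_\ell=\operatorname{Bernoulli}(\zeta)$, and let $\mathcal D_k=\operatorname{Bernoulli}(\zeta^2)$ for $k\ne\ell$. For a small constant $\zeta$, the vector $q_i$ is within $\delta$ of $e_\ell$ when $w_i=1$, and within $\delta$ of $r_i$ when $w_i=0$. For large $K$, every group has at least $n$ items of utility one with probability $1-o(1)$. Target then has value $n$.

If $w(S)=\alpha n$, then $\frac1n\sum_{i\in S}q_i$ is within $\delta$ of $P_{\ell,\alpha}$. By Hoeffding's inequality, the true counts are within $\delta n$ of $\sum_{i\in S}q_i$ with probability $1-o(1)$. On this event, $\alpha\ge\rho+\varepsilon/2$ forces $\operatorname{viol}(S)\ge\delta n$.

**Part 3.** Give each group a list of $m^3$ independent uniform numbers from $[0,\varepsilon/2]$. Modify the distributions of part 2 by adding to each utility a uniformly chosen entry of its group's list. The lists are almost surely disjoint, so $w_i$ determines $z_i$ and $q_i=e_{z_i}$.

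Now average over the lists. With probability at least $1-1/m$, no two items use the same entry. The added numbers are then independent and uniform, so they act only as extra coins for the algorithm. They raise $w(S)$ by at most $\varepsilon n/2$. The conclusion of part 2 therefore holds on average over the lists, and hence for some choice of them. ∎

## 5 Results with multiple protected attributes

Suppose there are several attributes, and the joint group-level probabilities are known. Treat each combination of values as one group. A constraint on a single attribute, or on an intersection of attributes, is then a constraint on a union of groups.

Write the constraints of (Cutoff) for these unions. Section 4.1.2 bounds all errors in the $\ell_1$ norm, so it controls the count of every union. Theorem 3.1 therefore holds unchanged, with $p$ equal to the number of combinations.

## 6 Limitations and future work

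We assume that $r$ is correct, and that label and utility are independent within each group. Without this independence, the observed pool can be consistent with either group holding the top utilities under every label, and the objection of [1] stands. It would be useful to know how the guarantees degrade under mild dependence.

For general pools, Theorems 3.1 and 3.2 differ by a factor of order $\log^2m$, and the running time is polynomial only for fixed $p$. We have not optimized the constants or evaluated the algorithm on data.

Finally, Theorem 3.7(3) uses very irregular distributions. Under smoothness or shape assumptions, it may be possible to compete with non-monotone algorithms as well.

## 7 Conclusion

Group-level probabilities are distorted among the best items of a large pool, but the pool often reveals the distortion. The ambiguity measures how much of it stays hidden. Above the usual $\sqrt n$ scale, it determines the optimal violation up to logarithmic factors. With two groups and informative labels, or with a resolving confusion matrix, group-level information is essentially as good as individual-level information for monotone selection. With any other confusion matrix, a large enough pool forces a violation linear in $n$ on every algorithm that matches the benchmark.

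## References

[1] A. Mehrotra and L. E. Celis. Mitigating bias in set selection with noisy protected attributes. *FAccT*, 2021. Numbering follows arXiv:2011.04219.

[2] A. Mehrotra and N. K. Vishnoi. Fair ranking with noisy protected attributes. *NeurIPS*, 2022.

[3] A. Lamy, Z. Zhong, A. K. Menon, and N. Verma. Noise-tolerant fair classification. *NeurIPS*, 2019.

[4] L. E. Celis, L. Huang, V. Keswani, and N. K. Vishnoi. Fair classification with noisy protected attributes: A framework with provable guarantees. *ICML*, 2021.

[5] H. Mozannar, M. I. Ohannessian, and N. Srebro. Fair learning with private demographic data. *ICML*, 2020.

[6] H. Elzayn, E. Black, P. Vossler, N. Jo, J. Goldin, and D. E. Ho. Estimating and implementing conventional fairness metrics with probabilistic protected features. arXiv:2310.01679.

[7] J. Chen, N. Kallus, X. Mao, G. Svacha, and M. Udell. Fairness under unawareness: Assessing disparity when protected class is unobserved. *Conference on Fairness, Accountability, and Transparency*, 2019.

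[8] C. McCartan, R. Fisher, J. Goldin, D. E. Ho, and K. Imai. Estimating racial disparities when race is not observed. arXiv:2303.02580.

[9] J. Chan and E. Eyster. Does banning affirmative action lower college student quality? *American Economic Review*, 2003.

[10] D. Ray and R. Sethi. A remark on color-blind affirmative action. *Journal of Public Economic Theory*, 2010.

[11] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[12] A. V. Goldberg, J. D. Hartline, and A. Wright. Competitive auctions and digital goods. *SODA*, 2001.

[13] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

[14] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 2024.

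[15] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
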